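# Spurious contagion in Bayesian time-varying auto-regressive models for counts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Poisson auto-regression, the sum $R$ of the lag coefficients is the share of cases attributed to earlier cases. Roy and Karmakar keep $R$ below one through a B-spline prior with normalized uniform weights. We ask what their posterior says about $R$ when more lags are fitted than the data need. First, we show that every lag coefficient is still recovered uniformly. We then show that their sum need not be. For $T$ independent counts and $K$ basis functions, the posterior of $R$ jumps from $0$ to $1/2$ when the fitted order crosses $\sqrt{T/(8\log K)}$. For dependent counts, it is consistent if and only if the order is $o(\sqrt T)$. Well above that order it converges to an explicit wrong curve, which for constant coefficients lies halfway between the truth and one. Finally, we determine how the critical order depends on the tail of the weights. The flat Dirichlet prior also fails, whereas log-normal weights are consistent throughout the range we study.

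## 1 Introduction

Linear Poisson auto-regressions are widely used to separate contagion from background activity in counts of infections or trades. Their theory was developed by Ferland et al. (2006) and Fokianos et al. (2009), and Kirchner (2016) related them to Hawkes processes. The sum $R$ of the lag coefficients plays the role of a reproduction number, and the value one is critical.

Roy and Karmakar (2020a) proposed a Bayesian time-varying version, called TVBARC. They enforce $R<1$ by giving each lag a share of a unit budget, obtained by normalizing independent weights. They specify uniform weights, although their computational section also writes the shares in softmax form. Roy and Karmakar (2020b) use log-normal weights. Karmakar and Roy (2021) compute with log-normal weights and pass to uniform ones for the theory. Since the true order is unknown, it is tempting to fit many lags and let the posterior discard the redundant ones.

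Our question is how many lags can be fitted before the posterior invents contagion. The answer depends on the weights, and is summarized below. Here $p$ is the fitted order, $R_0$ is the true sum, $g$ is the part of the budget that the true lags do not need, and $p_c=\sqrt{T/(8\log K)}$. All entries refer to the range of orders in Assumption (A.3).

| Weights | Counts | $R\to R_0$ if | $R\to R_0+g/2$ if |
|---|---|---|---|
| uniform | independent | $\limsup p/p_c<1$ | $\liminf p/p_c>1$ |
| uniform | dependent | $p\ll\sqrt T$ | $p\gg\sqrt T$ |
| exponential (flat Dirichlet) | either | $p\ll\sqrt T$ | $p\gg\sqrt T$ |
| density $\propto e^{-x^\beta}$, $\beta<1$ | either | $p\ll T^{1/(1+\beta)}$ | $p\gg T^{1/(1+\beta)}$ |
| log-normal | either | always | never |

The closest positive results keep the memory length fixed. This includes the $L^1$ contraction rates for Hawkes processes of Donnet et al. (2020) and Sulem et al. (2024). The theorem of Roy and Karmakar (2020a) also fixes the order. Its loss, a squared Hellinger distance divided by $T$, never exceeds $2/T$ and so does not control $R$. On the negative side, Filimonov and Sornette (2015) trace apparent criticality to misspecification, and Herrera-Marín (2026) gives minimax limits when the true memory is long. Our model is correctly specified and has short memory.

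That a posterior can mislead about a functional is known from Diaconis and Freedman (1986) and Ritov et al. (2014). Zhou et al. (2020) show that positivity constraints can shift prior mass away from zero in high dimension. Dirichlet weights govern the fate of redundant components in Rousseau and Mengersen (2011) and Yang and Dunson (2014). We know of no earlier result that locates the critical lag order for such priors or identifies the wrong limit.

Section 2 sets out the model and priors, Section 3 states the results, and Section 4 discusses their scope. All proofs are in Section 5.

## 2 Modeling

### 2.1 The model and its prior

Given initial values $X_{1-p},\dots,X_0$, the fitted model is
$$
X_t\mid\mathcal F_{t-1}\sim\mathrm{Poisson}(\lambda_t),\qquad \lambda_t=\mu(t/T)+\sum_{i=1}^pa_i(t/T)X_{t-i},\qquad 1\le t\le T. \tag{2.1}
$$
Write $\kappa=(\mu,a_1,\dots,a_p)$ and $R=\sum_ia_i$. Let $B_1,\dots,B_K$ be the B-splines of fixed order $q$ on $[0,1]$ with equally spaced knots. The prior $\Pi$ is
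$$
\mu=\sum_{j=1}^K\alpha_jB_j,\qquad a_i=M_i\sum_{j=1}^K\theta_{ij}B_j,\qquad M_i=\frac{\tau_i}{\tau_0+\dots+\tau_p}\quad(0\le i\le p).
$$
All $\alpha_j,\theta_{ij},\tau_i$ are independent, and $\theta_{ij}\sim U(0,1)$. The $\alpha_j$ have a fixed density that is continuous and positive on $(0,\infty)$, such as the truncated normal.

### 2.2 The weights

We say that the weights are of *type $\beta$* if their common density is proportional to $e^{-x^\beta}$ on $(0,\infty)$. Type $\infty$ means $U(0,1)$, the choice of Roy and Karmakar (2020a). Type 1 makes $M=(M_0,\dots,M_p)$ uniform on the simplex. We also consider *log-normal* weights, for which $\log\tau_i$ has a fixed normal law.

### 2.3 Model properties

The following heuristic explains the results. Spread a total coefficient $r$ evenly over the redundant lags, and lower the intercept to preserve the mean. This perturbs $\lambda_t$ by about $r/\sqrt p$, so it costs only about $Tr^2/p$ in log-likelihood. Meanwhile the prior expects the redundant lags to take all the unused budget and, since $\mathbb E\theta_{ij}=1/2$, to fill half of it. The critical order is where the prior penalty for departing from this pattern overtakes $T/p$.

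## 3 Large-sample properties

Let $p$ and $K$ be deterministic sequences indexed by $T$. The true law is denoted by $P_0$.

**Assumptions (A).**

- **(A.1)** The counts follow (2.1) for all $t\le T$, started from zero in the remote past, with fixed functions $\mu_0$ and $a_{0i}$ on $(-\infty,1]$. We have $a_{0i}=0$ outside a finite, possibly empty, set $S$. The functions $\mu_0$ and $a_{0i}$, $i\in S$, are bounded away from zero and have finite Hölder norm of order $\iota\in[1,q)$. Their sum $R_0=\sum_{i\in S}a_{0i}$ satisfies $\sup R_0<1$.
- **(A.2)** With $a_i^*=\max_{[0,1]}a_{0i}$, the unused budget $g=1-\sum_{i\in S}a_i^*$ is positive.
- **(A.3)** For some $\nu>0$, $N:=K+TK^{-2\iota}\le T^{-\nu}\min(p,T/p)$.

The prior forces $\sum_i\|a_i\|_\infty\le1$, so (A.2) asks the truth to satisfy this constraint strictly. For the usual choice $K\asymp T^{1/(2\iota+1)}$, (A.3) allows $p=T^c$ for every $c$ strictly between $1/(2\iota+1)$ and $2\iota/(2\iota+1)$. At the upper end the model has as many parameters as observations.

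Function norms are taken over $[0,1]$. Put $S^c=\{1,\dots,p\}\setminus S$, and define the redundant mass and the local mean by
$$
r=\sum_{i\in S^c}a_i,\qquad m=\frac{\mu_0}{1-R_0}.
$$

**Definition.** We write $Y=o_\Pi(1)$ if $\Pi(|Y|>\eta\mid X)\to0$ in $P_0$-probability for every $\eta>0$. The posterior of $R$ is *consistent* if $\|R-R_0\|_1=o_\Pi(1)$.

Assumptions (A) hold in all four theorems. The first describes what is always recovered.

**Theorem 1.** *For weights of any type $\beta\in(0,\infty]$, and for log-normal weights,*
$$
\max_{i\le p}\|a_i-a_{0i}\|_\infty+\|\mu-(1-R)m\|_\infty+\frac1T\sum_{t=1}^T(\lambda_t-\lambda_{0t})^2=o_\Pi(1),
$$
*where $\lambda_{0t}$ is the true intensity.*

Thus the failures below are not visible in the limit of any single lag coefficient or of the fitted intensities. They do reach the intercept: if $R\to R_0+g/2$, then $\mu\to\mu_0-gm/2$.

### 3.1 Independent counts

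When $S=\emptyset$ there is no contagion, so $R_0=0$ and $g=1$.

**Theorem 2.** *Let $S=\emptyset$, let the weights be of type $\beta\in(1,\infty]$, and put*
$$
\gamma=1-1/\beta,\qquad p_c=\sqrt{\frac{T}{8\gamma\log K}}.
$$

*(a) If $\limsup p/p_c<1$, then $\|R\|_1=o_\Pi(1)$.*

*(b) If $\liminf p/p_c>1$, then $\|R-\tfrac12\|_1=o_\Pi(1)$.*

Just above the threshold, the posterior is confident that half of the cases in an independent sequence were caused by earlier ones.

### 3.2 Dependent counts

**Theorem 3.** *Let the weights be of type $\beta\in[1,\infty]$. If $\beta>1$, assume $S\ne\emptyset$. Put $\Delta=\min(1,p/\sqrt T)$.*

*(a) For every $L_T\to\infty$,*
$$
\Pi\big(\Delta/L_T\le\|r\|_1\le L_T\Delta\mid X\big)\to1\quad\text{in }P_0\text{-probability}.
$$
*In particular, the posterior of $R$ is consistent if and only if $p=o(\sqrt T)$.*

*(b) If $p/\sqrt T\to\infty$, then $\|R-R_0-g/2\|_\infty=o_\Pi(1)$.*

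For constant true coefficients the limit in (b) is $(1+R_0)/2$. Theorems 2 and 3 also have a curious joint consequence. With uniform weights and $\sqrt{T/\log T}\ll p\ll\sqrt T$, the posterior measures contagion correctly whenever it is present, yet reports $1/2$ when it is absent.

### 3.3 Heavy-tailed weights

**Theorem 4.** *(a) For weights of type $\beta<1$, the posterior of $R$ is consistent if $p^{1+\beta}/T\to0$.*

*(b) For the same weights, $\|R-R_0-g/2\|_\infty=o_\Pi(1)$ if $p^{1+\beta}/T\to\infty$.*

*(c) For log-normal weights, the posterior of $R$ is consistent for every $p$ allowed by (A.3).*

Part (c) shows that the failure comes from the prior: the same data and likelihood suffice to recover $R_0$.

## 4 Discussion

Uniform and log-normal weights give priors with the same support, but they are not interchangeable when the order is large. With log-normal weights, a single large $\tau_0$ can absorb the unused budget at a cost of order $\log^2p$ in log prior mass. With light tails the cost is at least of order $p$. If $R$ or the intercept is to be interpreted, our results favor log-normal weights.

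The conclusions are asymptotic. The proof of Theorem 2 has relative errors of order $\log\log T/\log T$, so $p_c$ is only a rough guide for short series. The New York analysis of Roy and Karmakar (2020a), with 174 days, ten lags and twelve knots, is outside the regime of (A.3), and we make no claim about its findings.

We have not determined the exact limit of $R$ at the critical orders themselves. A prior on $K$, and true models of infinite order, also remain to be studied.

## 5 Proof of Theorems

### 5.1 General proof strategy

Constants $c,C>0$ may change from line to line, and $T$ is large. Put $n=T/K$, $\ell=\log T$, $s=|S|$ and $\zeta_{ij}=\theta_{ij}-1/2$. We use $|\cdot|$ for the Euclidean norm of a vector or array. By (A.3),
$$
T^{1/(4\iota)}\le K\le\sqrt T,\qquad n\ge T^\nu p,\qquad \sqrt{KTp}\le T^{-\nu/2}\,T\Delta. \tag{5.1}
$$

Let $P_\kappa$ agree with $P_0$ up to time 0 and follow (2.1) afterwards, and let $\Lambda=dP_\kappa/dP_0$. Put $\mathcal E(A)=\int_A\Lambda\,d\Pi$, and write $\mathcal E$ for the integral over the whole space, the evidence. Then $\Pi(A\mid X)=\mathcal E(A)/\mathcal E$.

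We follow the testing approach described in Ghosal and van der Vaart (2017). If $P_0(G)\to1$, Fubini's theorem and Markov's inequality give
$$
\mathcal E(A)=O_P\Big(\int_AP_\kappa(G)\,d\Pi\Big). \tag{5.2}
$$
For any probability measure $Q\ll\Pi$, possibly depending on the data, Jensen's inequality gives
$$
\log\mathcal E\ge\mathbb E_Q\log\Lambda-\mathrm{KL}(Q\|\Pi). \tag{5.3}
$$

We use standard properties of B-splines (de Boor, 2001, Chapters IX–XII). They are nonnegative and sum to one, at most $q$ are nonzero on a knot interval, and $w_j:=\int B_j\asymp1/K$. A spline with bounded coefficients is $CK$-Lipschitz. If $f$ has bounded Hölder norm of order $\iota$, there are coefficients $c_j(f)$, linear in $f$, with
$$
\Big\|f-\sum_jc_j(f)B_j\Big\|_\infty\le CK^{-\iota},\qquad |c_j(f)-f(x)|\le C/K\quad\text{on }\operatorname{supp}B_j. \tag{5.4}
$$

Let $m_t=\mathbb E_0X_t$, $\xi_t=X_t-m_t$ and $\varepsilon_t=X_t-\lambda_{0t}$. The $\varepsilon_t$ are martingale differences with variance $m_t$. The mean recursion is a contraction, so $m_t=m(t/T)+O(1/T)$. If $\mathbf a$ is the matrix with entries $\mathbf a_{t,t-i}=a_{0i}(t/T)$, then
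$$
\xi=\psi\varepsilon,\qquad \psi=\sum_{k\ge0}\mathbf a^k,\qquad 0\le\psi_{tu}\le Ce^{-c(t-u)}\mathbf 1\{u\le t\}.
$$
In particular, $\psi$ is bounded on square-summable sequences.

**Lemma 1.** *For every $k\ge2$, the $L^k(P_0)$ norms of $X_t$ are uniformly bounded. For deterministic coefficients $z$, the forms*
$$
\sum_uz_u\varepsilon_u,\qquad \sum_{u,v}z_{uv}(\varepsilon_u\varepsilon_v-\mathbb E_0\varepsilon_u\varepsilon_v)
$$
*have $L^k$ norm at most $C_k|z|$. Any factor $\varepsilon$ may be replaced by $\xi$.*

*Proof.* Poisson moments give $\|X_t\|_{L^k}\le(1+\eta)\|\lambda_{0t}\|_{L^k}+C_{k,\eta}$. Choose $\eta$ with $(1+\eta)\sup R_0<1$ and iterate.

For martingale differences $Y_u$, Burkholder's inequality gives $\|\sum Y_u\|_{L^k}^2\le C_k\sum\|Y_u\|_{L^k}^2$. This bounds the linear forms. Applied to $Y_u=\varepsilon_u\sum_{v<u}(z_{uv}+z_{vu})\varepsilon_v$, it then bounds the off-diagonal part of the quadratic form. For the diagonal, write $\varepsilon_u^2-m_u=(\varepsilon_u^2-\lambda_{0u})+(\xi_u-\varepsilon_u)$, a martingale difference plus a linear term. The last assertion follows from the boundedness of $\psi$. ∎

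Following Erdős et al. (2013), write $Y\prec y$ or $Y=O_\prec(y)$ if $P_0(|Y|>T^\eta y)=O(T^{-k})$ for all $\eta,k>0$. The forms in Lemma 1 are $O_\prec(|z|)$, simultaneously over any polynomial number of choices of $z$.

Finally, put $b_i=a_i-a_{0i}$ and
$$
\delta_t=\lambda_t-\lambda_{0t}=d_t+\sum_ib_i(t/T)\xi_{t-i},\qquad d_t=\mu(t/T)+\sum_ia_i(t/T)m_{t-i}-m_t.
$$
Two observations make our bounds uniform in $\kappa$.

**(U1)** On each knot interval, $\delta_t$ is a linear combination of the sequences $B_j(t/T)$, $B_j(t/T)X_{t-i}$ and $\lambda_{0t}$. If the $\alpha_j$ are bounded, the coefficients have bounded absolute sum, because $\sum_iM_i\le1$. It therefore suffices to apply Lemma 1 to these polynomially many sequences.

**(U2)** There is a family of $O(Kp)$ unit vectors $f_k$, each supported on one knot interval and not depending on $\kappa$, such that
$$
d=\sum_kz_kf_k,\qquad \sum_k|z_k|\le C\sqrt K\,(|d|+\sqrt N).
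$$
Indeed, on a knot interval $I$ each sequence $t\mapsto m_{t-i}$, $0\le i\le p$, is within $C\sqrt{N/T}$ of a polynomial of degree below $q$. Hence $d\mathbf 1_I$ is a polynomial of degree below $2q$ plus a combination, with bounded absolute sum, of $O(p)$ fixed vectors of norm at most $C\sqrt{N/K}$. Expanding the polynomial in an orthonormal basis gives a total absolute sum of at most $C(|d\mathbf 1_I|+\sqrt{N/K})$. Now sum over $I$ and use Cauchy–Schwarz.

### 5.2 Proof of Theorem 1

#### 5.2.1 Test construction

Let $\eta_T=T^{-\nu/10}$. For a large constant $C_0$, define
$$
\mathcal N=\Big\{\max_j\alpha_j\le C_0,\ \max_i\|b_i\|_\infty\le\eta_T,\ \|\mu-(1-R)m\|_\infty\le\eta_T\Big\}.
$$

**Lemma 2.** *For every $L_T\to\infty$ there are events $G$ with $P_0(G)\to1$ such that:*

*(a) $P_\kappa(G)\le\exp(-T^{-\nu/2}n)$ for $\kappa\notin\mathcal N$.*

*(b) On $G$, $\sup_{\kappa\in\mathcal N}\sum_t\delta_t^2=o(T)$.*

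*(c) If $\kappa\in\mathcal N$ and $\|r\|_1\ge\Delta/\ell$, then $P_\kappa(G)\le\exp(-c_TT\|r\|_1^2/p)$ with $c_T=1/L_T$. When $S=\emptyset$, one may take $c_T\to1/2$.*

*Proof.* For a predictable sequence $v_t$, put $H=\sum_t\{\lambda_t(1-e^{-v_t})-v_tX_t\}$. Then $\mathbb E_\kappa e^H=1$, so a bound $H\ge h$ on $G$ gives $P_\kappa(G)\le e^{-h}$. Also,
$$
H\ge\sum_tv_t(\delta_t-\varepsilon_t)-\tfrac12e^{\max_t|v_t|}\sum_t\lambda_tv_t^2. \tag{5.5}
$$
We take $G$ to be the event that all the $\prec$ bounds below hold with a sufficiently small fixed exponent, intersected with one further event in Step 4. By (U1) and (U2), $G$ does not depend on $\kappa$.

*Step 1: individual coefficients.* If $\alpha_j>C_0$, take $v_t=\mathbf 1\{B_j(t/T)>0\}$. Since $\sum v_t\xi_t\prec\sqrt n$, we get $H\ge cC_0n-Cn\ge n$. From now on $\max_j\alpha_j\le C_0$, so $\lambda_t\prec1$.

Define the predictable variables
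$$
D_{ti}=\frac{\varepsilon_{t-i}}{m_{t-i}}-\sum_{l\in S,\ l<i}a_{0l}\Big(\frac{t-i+l}T\Big)\frac{\varepsilon_{t-i+l}}{m_{t-i+l}}.
$$
We have $\mathbb E_0\xi_v\varepsilon_u/m_u=\psi_{vu}$, and $\psi-\psi\mathbf a$ is the identity. Hence
$$
\mathbb E_0D_{ti}\xi_{t-k}=\mathbf 1\{i=k\},\qquad k\ge1. \tag{5.6}
$$
The omitted terms $l\ge i$ do not matter here, because $\psi_{vu}=0$ for $u>v$. By (U1) and Lemma 1, for all intervals $I$ of at most $n$ time points,
$$
\sum_{t\in I}D_{ti}(\delta_t-\varepsilon_t)=\sum_{t\in I}b_i(t/T)+O_\prec(\sqrt n),\qquad
\sum_{t\in I}(\delta_t-\varepsilon_t)=\sum_{t\in I}d_t+O_\prec(\sqrt n).
$$
Suppose $\|b_i\|_\infty>\eta_T$. Since $b_i$ is $CK$-Lipschitz, $\pm b_i\ge\eta_T/2$ on an interval $I$ of $c\eta_Tn$ time points. With $v_t=\pm\eta_T^2D_{ti}\mathbf 1_I(t)$, (5.5) gives
$$
H\ge c\eta_T^4n-O_\prec(\eta_T^2\sqrt n+\eta_T^5n)\ge\eta_T^5n.
$$
Next, $d_t=\{\mu-(1-R)m\}(t/T)+O(p/T)$. The same argument with $1$ in place of $D_{ti}$ therefore handles the last constraint in $\mathcal N$. This proves (a).

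*Step 2: intensities.* On $\mathcal N$ we have $\mathbb E_0\delta_t^2\le d_t^2+C\sum_ib_i(t/T)^2\le C\eta_T$, because $\sum_i|b_i|\le2$. Applying Lemma 1 to products of the sequences in (U1) gives
$$
\sum_t\delta_t^2\le CT\eta_T+O_\prec(K\sqrt n)\prec T\eta_T. \tag{5.7}
$$
This proves (b).

*Step 3: the mean.* Let $W_t=\sum_{i\in S^c}D_{ti}$. It is a combination of $\varepsilon_{t-p},\dots,\varepsilon_{t-1}$ with bounded coefficients, so $W_t\prec\sqrt p$. By (U1) and (U2),
$$
\Big|\sum_td_t(\delta_t-d_t-\varepsilon_t)\Big|+\frac1p\Big|\sum_td_tW_t\Big|\prec\sqrt K\,(|d|+\sqrt N). \tag{5.8}
$$
If $|d|^2\ge T^{\nu/2}\,T/p$, the choice $v_t=\eta_Td_t$ gives $H\ge(1-o(1))\eta_T|d|^2\ge T/p$, which implies (c). Otherwise, (5.8) gives $\sum_td_tW_t\prec T^{\nu/4}\sqrt{KTp}$. We assume this from now on.

*Step 4: the redundant mass.* Lemma 1, (U1) and (5.6) give
$$
\sum_tW_t(\delta_t-d_t-\varepsilon_t)=\sum_tr(t/T)+O_\prec(K\sqrt{np}).
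$$
Here $K\sqrt{np}=\sqrt{KTp}$. Also $\sum_tr(t/T)=(1+o(1))T\|r\|_1$, since $r$ is a nonnegative combination of B-splines. By Step 3 and (5.1), uniformly over the $\kappa$ under consideration,
$$
\sum_tW_t(\delta_t-\varepsilon_t)=(1+o(1))T\|r\|_1.
$$
By (5.7), $\sum_t\lambda_tW_t^2=\sum_t\lambda_{0t}W_t^2+o(Tp)$.

Since $\mathbb E_0\lambda_{0t}W_t^2\le Cp$, we may include in $G$ the event $\sum_t\lambda_{0t}W_t^2\le L_TTp/4$. Take $v_t=4\|r\|_1W_t/(L_Tp)\prec p^{-1/2}$. Then (5.5) gives $H\ge(2-o(1))T\|r\|_1^2/(L_Tp)$.

If $S=\emptyset$, then $\lambda_{0t}=m_t$ and $W_t=\sum_i\varepsilon_{t-i}/m_{t-i}$. Lemma 1 gives $\sum_tm_tW_t^2=(1+o(1))Tp+O_\prec(p\sqrt{Tp})$. The choice $v_t=\|r\|_1W_t/p$ now gives $H\ge(\frac12-o(1))T\|r\|_1^2/p$. ∎

#### 5.2.2 A lower bound on the evidence

**Lemma 3.** *Let $S\subset J\subset\{1,\dots,p\}$ and $J^c=\{1,\dots,p\}\setminus J$. Let $\mathcal M$ be a set of vectors $M$ on which $M_i\ge a_i^*+1/\ell$ for $i\in S$ and $\sum_{i\in J^c}M_i^2\le V$. Then*
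$$
\log\mathcal E\ge\log\Pi(\mathcal M)-O_P\big(TV+N+(|J|+1)K\ell\big).
$$

*Proof.* Put
$$
f_M(x)=\mu_0(x)-\frac12\sum_{i\in J^c}M_i\,m(x-i/T). \tag{5.9}
$$
Its Hölder norm is bounded uniformly in $M$. Since $\sum_{J^c}M_i\le g\le1-R_0(x)$, we have $f_M\ge\mu_0/2-o(1)$.

Under $Q$, draw $M$ from $\Pi(\cdot\mid\mathcal M)$. Then draw $(\alpha,\theta)$ from the prior restricted to
$$
|\alpha_j-c_j(f_M)|\le1/T,\qquad |\theta_{ij}-c_j(a_{0i})/M_i|\le1/T\quad(i\in J).
$$
By (5.4), the first centers lie in a compact subset of $(0,\infty)$ and the second lie in $[0,1]$. Hence $\lambda_t\ge c$, and
$$
\mathrm{KL}(Q\|\Pi)\le-\log\Pi(\mathcal M)+C(|J|+1)K\ell.
$$
Up to a remainder of norm $O(\sqrt{N/T})$ in $L^4(P_0\otimes Q)$,
$$
\delta_t=\frac12\sum_{i\in J^c}M_i\xi_{t-i}+\sum_{i\in J^c}\sum_jM_i\zeta_{ij}B_j(t/T)X_{t-i}.
$$
These $\zeta_{ij}$ are independent and centered under $Q$, so $\|\delta_t\|_{L^4}^2\le C(V+N/T)$. Now
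$$
\log\Lambda=\sum_t\varepsilon_t\log\frac{\lambda_t}{\lambda_{0t}}-\sum_t\Big(\delta_t-\lambda_{0t}\log\frac{\lambda_t}{\lambda_{0t}}\Big).
$$
The first sum is a martingale with increments at most $C|\varepsilon_t\delta_t|$. The terms of the second lie in $[0,\delta_t^2/\lambda_t]$. Thus $\mathbb E_0\mathbb E_Q|\log\Lambda|\le C(TV+N)$, and (5.3) applies. ∎

#### 5.2.3 Conclusion

Put $a_0^*=0$ and $x_i=a_i^*+g/(s+1)$ for $i\in S\cup\{0\}$, so that $\sum x_i=1$. Apply Lemma 3 with $J=S$, requiring $\tau_i\in[x_i-1/T,x_i]$ for these indices and $\tau_i\in[1/T,2/T]$ for the others. For all our weight laws this gives $\log\mathcal E\ge-O_P(p\ell^2)$.

By Lemma 2(a), (5.1) and (5.2), $\Pi(\mathcal N\mid X)\to1$ in probability. Lemma 2(b) completes the proof. ∎

In the remaining proofs we may therefore intersect any set with $\mathcal N$. Put $\sigma=\sum_{i\in S^c}M_i$. Since $M_i\ge\|a_i\|_\infty$, on $\mathcal N$ we have
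$$
M_i\ge a_i^*-\eta_T\ \ (i\in S),\qquad \sigma\le g+s\eta_T,\qquad \|R-R_0-r\|_\infty\le s\eta_T. \tag{5.10}
$$

### 5.3 Proof of Theorem 2

#### 5.3.1 Prior mass

Let $\Pi_1$ be the prior with weights of type 1, and let $|M|_\beta$ be the $\beta$-norm of $M$. For a weight density $h$, the vector $M$ has density $\int_0^\infty u^p\prod_ih(uM_i)\,du$ on the simplex. By scaling,
$$
d\Pi/d\Pi_1=c_p\,|M|_\beta^{-(p+1)} \tag{5.11}
$$
for a normalizing constant $c_p$.

**Lemma 4.** *For $\beta>1$ and $0<\eta<1$,*
$$
\Pi(\|R-\tfrac12\|_1>\eta)\le\exp\{-\gamma p\log K+O(p\log\ell)\}.
$$

*Proof.* The event $\tau\in[1,2]^{p+1}$ has $\Pi_1$-probability at least $e^{-Cp}$, and on it $|M|_\beta\le2p^{-\gamma}$. Hence $c_p\le e^{Cp}p^{-\gamma(p+1)}$.

Call $M_i$ large if it exceeds $y=K/(p\ell^2)$. If the large shares total at least $\eta/2$, then $|M|_\beta\ge\eta y^\gamma/2$. By (5.11), this event has probability at most $e^{Cp}(py)^{-\gamma p}$, which is of the stated order.

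Otherwise, let $Y_j=\sum M_i\zeta_{ij}$, summed over the lags whose shares are not large. Then
$$
\|R-\tfrac12\|_1\le\eta/4+y/2+\sum_jw_j|Y_j|.
$$
These shares have sum of squares at most $y$, and $\sum w_j^2\le C/K$. Apply Hoeffding's inequality, given $M$, to each of the $2^K$ choices of signs. The probability that the last sum exceeds $\eta/2$ is at most $2^Ke^{-cK/y}=2^Ke^{-cp\ell^2}$. ∎

#### 5.3.2 A sharp lower bound on the evidence

Lemma 3 loses a constant factor, because it pays for the prior fluctuations of $\theta$. A slight tilt of $\theta$ toward the data recovers exactly this loss.

**Lemma 5.** *Let $S=\emptyset$, let the weights be of type $\beta$, and suppose $T/p=O(p\ell)$. Then*
$$
\log\mathcal E\ge-(1+o_P(1))\frac T{8p}-O(p\log\ell).
$$

*Proof.* Here $m=\mu_0$, and the variables $\xi_t=\varepsilon_t$ are independent. Let $\mathcal M$ consist of the shares arising from $\tau\in[1-1/\ell,1]^{p+1}$. Then $\log\Pi(\mathcal M)\ge-Cp\log\ell$, and $M_i=(1+o(1))/p$ on $\mathcal M$. We show that, for each $\eta>0$,
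$$
\log\int\Lambda\,d\Pi(\cdot\mid M)\ge-(1+\eta)\frac T{8p} \tag{5.12}
$$
with probability tending to one, uniformly in $M\in\mathcal M$. This suffices: by Fubini's theorem and Markov's inequality, with probability tending to one (5.12) then holds on at least half of the prior mass of $\mathcal M$.

*Step 1: the tilt.* Fix $M$, write $B_{jt}=B_j(t/T)$, and define
$$
Z_{ij}=\sum_tB_{jt}\xi_{t-i}\xi_t/m_t,\qquad u_{ij}=M_iZ_{ij},\qquad U=\sum_{i,j}u_{ij}^2.
$$
Lemma 1 gives $U=O_P(T/p)$ and $u_{ij}\prec\sqrt n/p\prec K^{-1/2}$. We work on the event $\max|u_{ij}|\le K^{-1/4}$.

Under $Q$, let the $\zeta_{ij}$ be independent with densities $1+u_{ij}\zeta$ on $[-\frac12,\frac12]$. Their means are $u_{ij}/12$ and their variances are at most $1/12$. Let $Y_j=\sum_{i=1}^pM_i\zeta_{ij}$, let $\tilde Y_j$ be the nearest point to $Y_j$ in $[-\frac14,\frac14]$, and let $\bar m_j$ be a value of $m$ on $\operatorname{supp}B_j$. Given $\zeta$, draw each $\alpha_j$ uniformly within $1/T$ of $c_j(f_M)-\bar m_j\tilde Y_j$, where $f_M$ is (5.9) with $J=\emptyset$. Then $c\le\alpha_j\le C$ and
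$$
\mathrm{KL}\big(Q\|\Pi(\cdot\mid M)\big)=(1+o(1))U/24+O(K\ell). \tag{5.13}
$$
Decompose $\delta_t=A_t+F_t+h_t+d_t$, where
$$
A_t=\frac12\sum_iM_i\xi_{t-i},\qquad
F_t=\sum_{i,j}M_i\Big(\zeta_{ij}-\frac{u_{ij}}{12}\Big)B_{jt}\xi_{t-i},\qquad
h_t=\frac1{12}\sum_{i,j}M_iu_{ij}B_{jt}\xi_{t-i}.
$$

*Step 2: negligible terms.* We claim that, for some $c>0$,
$$
|h|^2+\mathbb E_Q|d|^2\prec T^{-c}\,T/p. \tag{5.14}
$$
By Lemma 1, $\sum_tB_{jt}^2\xi_{t-i}\xi_{t-k}\prec n\mathbf 1\{i=k\}+\sqrt n$. At most $q$ splines overlap, so
$$
|h|^2\prec K\,\frac n{p^4}\,(pn+p^2\sqrt n)\prec K^{-1/2}\,T/p.
$$
Next, by the choice of $\alpha$,
$$
d_t=\sum_jB_{jt}\Big\{\sum_iM_i\zeta_{ij}(m_{t-i}-\bar m_j)+\bar m_j(Y_j-\tilde Y_j)\Big\}+O(\sqrt{N/T}).
$$
For deterministic $|z_i|\le1$, the $Q$-mean of $\sum_iz_iM_i\zeta_{ij}$ is
$$
\frac1{12}\sum_iz_iM_i^2Z_{ij}\prec p^{-2}\sqrt{np}\prec p^{-1/2}.
$$
Its fourth $Q$-moment is therefore $O_\prec(p^{-2})$. Moreover, $|m_{t-i}-\bar m_j|\le C/K$ when $B_{jt}>0$, and $|Y_j-\tilde Y_j|\le4Y_j^2$. Hence $\mathbb E_Q|d|^2\prec T/(pK^2)+T/p^2+N$, which proves (5.14).

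*Step 3: expansion.* Since $\lambda_t\ge c$,
$$
\log\Lambda\ge\sum_t\frac{\xi_t\delta_t}{m_t}-\sum_t\frac{X_t\delta_t^2}{2m_t^2}-C\sum_tX_t|\delta_t|^3.
$$
We take the $Q$-expectation of each sum.

In the first sum, $F$ contributes zero and $h$ contributes exactly $U/12$. The term $A$ contributes $O_\prec(\sqrt{T/p})$. By (U2), $d$ contributes $O_\prec(\sqrt K(\mathbb E_Q|d|+\sqrt N))$. The total is $U/12+o_P(T/p)$.

For the third sum, use $X_t,h_t,d_t\prec1$ and $|A_t|^3+\mathbb E_Q|F_t|^3\prec p^{-3/2}$. Together with (5.14), these show that it contributes $o_P(T/p)$.

For the second sum, put $\Gamma_{ij}=\sum_tB_{jt}^2\xi_{t-i}^2X_t/m_t^2$. Then
$$
\mathbb E_Q\sum_t\frac{X_t(A_t+F_t)^2}{2m_t^2}\le\sum_t\frac{A_t^2}{2m_t}+\sum_t\frac{\xi_tA_t^2}{2m_t^2}+\frac1{24}\sum_{i,j}M_i^2\Gamma_{ij}.
$$
The first term on the right has mean $(1+o(1))T/(8p)$ and, by Lemma 1, fluctuations $O_P(\sqrt{T/p})$. The second is a martingale with variance $O(T/p^2)$.

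For the last term, note that $\mathbb E_0\Gamma_{ij}=\sum_tB_{jt}^2m_{t-i}/m_t=\mathbb E_0Z_{ij}^2$. For fixed $i$, the variables $\Gamma_{ij}-Z_{ij}^2$ have variance $O(n^2)$. They are independent when their indices $j$ differ by more than a constant, because $p\le n$. Thus
$$
\sum_{i,j}M_i^2\Gamma_{ij}=U+O_P(n\sqrt K/p)=U+o_P(T/p).
$$
By (5.14) and Cauchy–Schwarz, restoring $h+d$ changes the second sum by $o_P(T/p)$.

Combining these estimates with (5.3) and (5.13), the left side of (5.12) is at least
$$
\frac U{12}-\Big(\frac T{8p}+\frac U{24}\Big)-\frac U{24}-o_P(T/p)=-\frac T{8p}-o_P(T/p).\qquad∎
$$

#### 5.3.3 Comparison of the two phases

We use $\log K\asymp\ell$ and the identity
$$
\gamma p\log K=(p/p_c)^2\,\frac T{8p}. \tag{5.15}
$$

*Part (b).* By (5.15), $T/(8p)\le(1-c)\gamma p\log K$. Lemmas 4 and 5, with (5.2) for the sure event, give
$$
\Pi(\|R-\tfrac12\|_1>\eta\mid X)\le\exp\{-(c-o_P(1))\gamma p\log K\}\to0.
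$$

*Part (a).* Now $p\ell=O(T/p)$. To make $R$ small cheaply, we give nearly all the budget to a few lags and make their $\theta_{ij}$ small. Let
$$
k=\lceil p/(K\ell^2)\rceil,\qquad J=\{1,\dots,k\},\qquad z=(p/k)^{1/\beta}.
$$
Require $\tau_i\in[z/2,z]$ for $0\le i\le k$, and $\tau_i\le zk/(p\ell)=(k/p)^\gamma/\ell$ for $i>k$. The first group of conditions has probability at least $e^{-Cp}$. Each condition in the second has probability at least $cK^{-\gamma}\ell^{-3}$. Also $M_i\le2/(p\ell)$ for $i>k$. Lemma 3 gives
$$
\log\mathcal E\ge-\gamma p\log K-o_P(T/p). \tag{5.16}
$$

Choose $\eta>0$ with $\limsup p/p_c<1-2\eta$. On $\mathcal N\cap\{\|R-\frac12\|_1\le\eta\}$ we have $\|r\|_1=\|R\|_1\ge\frac12-\eta$. Lemma 2(c) bounds the integral in (5.2) over this set by
$$
\exp\{-(1-o(1))(1-2\eta)^2\,T/(8p)\}.
$$
For any $\eta'>0$, Lemmas 2(c) and 4 bound the integral over $\mathcal N\cap\{\|R-\frac12\|_1>\eta,\ \|R\|_1>\eta'\}$ by
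$$
\exp\{-\gamma p\log K-\eta'^2T/(3p)\}.
$$
Both bounds are negligible against (5.16), the first by (5.15). ∎

### 5.4 Proof of Theorem 3

Put $p'=p-s$. Let $\varrho=|(a_i^*)_{i\in S}|_\beta$ if $\beta>1$, and $\varrho=1$ if $\beta=1$. Then $\varrho>0$. Since $|M|_\beta\le1$, (5.10) and (5.11) give
$$
d\Pi/d\Pi_1\ge c_p\ \text{ everywhere},\qquad d\Pi/d\Pi_1\le c_p\varrho^{-p}e^{o(p)}\ \text{ on }\mathcal N. \tag{5.17}
$$
Under $\Pi_1$, the vector $(M_1,\dots,M_p)$ has density $p!$ on the simplex.

*Part (a).* Apply Lemma 3 with $J=S$ to the set where $M_i-a_i^*\in[1/\ell,2/\ell]$ for $i\in S$ and $M_i\le g\Delta/(2p)$ for $i\in S^c$. Its $\Pi_1$-probability is $p!\,\ell^{-s}(g\Delta/2p)^{p'}$, and $TV\le p$. Hence
$$
\mathcal E\ge c_p\Delta^{p'}e^{-O_P(p)}. \tag{5.18}
$$

We have $\|r\|_1=\sum_{S^c}M_i\bar\theta_i$, where $\bar\theta_i=\sum_jw_j\theta_{ij}$. The weighted AM–GM inequality gives $\mathbb E\,\bar\theta_i^{-1}\le\prod_j(1-w_j)^{-1}\le C$. Computing the volume of a simplex conditionally on $\theta$,
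$$
\Pi_1(\|r\|_1\le x)\le\frac{p!}{p'!}\,x^{p'}\prod_{i\in S^c}\mathbb E\,\bar\theta_i^{-1}\le e^{Cp}x^{p'}. \tag{5.19}
$$
By (5.2) and (5.17)–(5.19), the posterior probability of $\mathcal N\cap\{\|r\|_1<\Delta/L_T\}$ is at most $e^{O_P(p)}L_T^{-p'}\to0$.

The upper bound is trivial if $\Delta=1$. Otherwise $T\Delta^2/p=p$. Split $\{\|r\|_1>L_T\Delta\}$ into the shells $2^kL_T\Delta<\|r\|_1\le2^{k+1}L_T\Delta$. By Lemma 2(c) and (5.17)–(5.19), their total posterior probability within $\mathcal N$ is at most
$$
e^{O_P(p)}\sum_{k\ge0}(2^{k+1}L_T)^{p'}\exp(-4^kL_Tp)\to0.
$$
Since $L_T$ may diverge arbitrarily slowly, the consistency criterion follows from (5.10).

*Part (b).* Under $\Pi_1$, the vector $((M_i)_{i\in S},\sigma)$ has density $p!\,\sigma^{p'-1}/(p'-1)!$. It is independent of $(M_i/\sigma)_{i\in S^c}$, whose squared norm has mean $2/(p'+1)$. Consequently the set
$$
M_i-a_i^*\in\Big[\frac1\ell,\frac2\ell\Big]\ \ (i\in S),\qquad g-\sigma\in\Big[\frac{2s}\ell,\frac{2s+1}\ell\Big],\qquad \sum_{i\in S^c}M_i^2\le\frac4{p'}
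$$
has $\Pi_1$-probability at least $g^pe^{-o(p)}$. On it $|M|_\beta\le\varrho+o(1)$. Since $T/p=o(p)$, Lemma 3 and (5.11) give
$$
\mathcal E\ge c_p(g/\varrho)^pe^{-o_P(p)}.
$$
By (5.2) and (5.17), any $A\subset\mathcal N$ thus has posterior probability at most $g^{-p}\,\Pi_1(A)\,e^{o_P(p)}$.

Now $\Pi_1(\sigma\le x)\le p^sx^{p'}$. With (5.10), this gives $\sigma-g=o_\Pi(1)$.

The spline coefficients of $r/\sigma$ are $\sum_{S^c}\tau_i\theta_{ij}/\sum_{S^c}\tau_i$, and under $\Pi_1$ they are independent of $\sigma$. Chernoff's bound for the sums $\sum_{S^c}\tau_i(\pm\zeta_{ij}-\eta)$ gives
$$
\Pi_1\big(\sigma\le g+s\eta_T,\ \|r/\sigma-\tfrac12\|_\infty>\eta\big)\le g^pe^{o(p)}\cdot2Ke^{-cp}.
$$
Hence $\|r-g/2\|_\infty=o_\Pi(1)$, and (5.10) completes the proof. ∎

### 5.5 Proof of Theorem 4

*Parts (a) and (c).* Let $x_i$ be as in Section 5.2.3, and let $\omega\to\infty$. Require
$$
\tau_i-x_i\omega p\in[0,1]\ \ (i\in S\cup\{0\}),\qquad \sum_{i\in S^c}(\tau_i+\tau_i^2)\le Cp.
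$$
For large $C$ the last event has probability at least $1/2$. On this set $M_i\to x_i$ for $i\in S$, and $\sum_{S^c}M_i^2\le C/(\omega^2p)$. Its negative log-probability is $O((\omega p)^\beta)$ in case (a) and $O(\log^2(\omega p))$ in case (c). Both are $o(T/p)$ if $\omega$ grows slowly enough.

Lemma 3 with $J=S$ then gives $\log\mathcal E\ge-O_P(\phi_TT/p)$ for some $\phi_T\to0$. Lemma 2(c) with $L_T=\phi_T^{-1/2}$, together with (5.2), gives $\|r\|_1=o_\Pi(1)$. Consistency follows from (5.10).

*Part (b).* Put
$$
y=p\,\mathbb E\tau_1/g,\qquad \Sigma=\sum_{i\in S^c}\tau_i,\qquad \chi=\sum_{i\in S}(a_i^*)^\beta.
$$
Consider the set where
$$
\tau_0\le1,\qquad \tau_i-(1+\ell^{-1/2})a_i^*y\in[0,1]\ \ (i\in S),\qquad |\Sigma-gy|\le p^{2/3},\qquad \sum_{i\in S^c}\tau_i^2\le Cp.
$$
On it, $M_i=a_i^*\{1+g\ell^{-1/2}+O(1/\ell)\}\ge a_i^*+1/\ell$ for $i\in S$, and we may take $V=C/p$. Since $T/p=o(p^\beta)$, Lemma 3 gives
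$$
\log\mathcal E\ge-\chi y^\beta-o_P(p^\beta). \tag{5.20}
$$

The weights are nonnegative with finite variance, so Chernoff's bound gives $\Pi(\Sigma\le(1-1/\ell)gy)\le e^{-cp/\ell^2}$. This is negligible against (5.20). Outside that event, (5.10) shows that on $\mathcal N$
$$
\tau_i=M_i\Sigma/\sigma\ge(a_i^*-o(1))\,y,\qquad i\in S. \tag{5.21}
$$
Since $\log\Pi(\tau_1>x)\sim-x^\beta$, the event (5.21) has prior probability $\exp\{-\chi y^\beta+o(p^\beta)\}$.

Fix a small $\eta>0$ and consider the events
$$
\tau_i>(a_i^*+\eta)y\ \ (i\in S\cup\{0\}),\qquad |\Sigma-gy|>\eta y,\qquad \Big|\sum_{i\in S^c}\tau_i\zeta_{ij}\Big|>\eta y\ \ (j\le K).
$$
Intersecting (5.21) with any one of them lowers its probability to at most $\exp(-\chi y^\beta-cp^\beta)$. For the first kind, this follows from the tail of $\tau_i$.

The other two kinds are independent of (5.21), and we use a stretched-exponential bound of the type proved by Nagaev (1969). If the $Y_i$ are centered and i.i.d. with $\mathbb Ee^{c|Y_1|^\beta}<\infty$, then $\mathbb P(|\sum_{i\le p}Y_i|>\eta p)\le e^{-c'p^\beta}$ for large $p$. To see this, truncate at $p$ and apply Chernoff's bound with parameter $cp^{\beta-1}/2$.

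By (5.2) and (5.20), with posterior probability tending to one, (5.21) holds and none of these $K+s+2$ events occurs. Then $\sum_{i=0}^p\tau_i=(1+O(\eta))y$, and every spline coefficient of $r$ equals
$$
\frac{\Sigma/2+\sum_{i\in S^c}\tau_i\zeta_{ij}}{\sum_{i=0}^p\tau_i}=\frac g2+O(\eta).
$$
As $\eta$ is arbitrary, (5.10) completes the proof. ∎

## References

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.* 14.

Donnet, S., Rivoirard, V. and Rousseau, J. (2020). Nonparametric Bayesian estimation for multivariate Hawkes processes. *Ann. Statist.* 48.

Erdős, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* 14.

Ferland, R., Latour, A. and Oraichi, D. (2006). Integer-valued GARCH process. *J. Time Ser. Anal.* 27.

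Filimonov, V. and Sornette, D. (2015). Apparent criticality and calibration issues in the Hawkes self-excited point process model: application to high-frequency financial data. arXiv:1308.6756.

Fokianos, K., Rahbek, A. and Tjøstheim, D. (2009). Poisson autoregression. *J. Amer. Statist. Assoc.* 104.

Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

Herrera-Marín, M. (2026). Minimax and adaptive inference for branching ratios under long memory. arXiv:2609.38267.

Karmakar, S. and Roy, A. (2021). Bayesian modeling of time-varying conditional heteroscedasticity. arXiv:2009.06007.

Kirchner, M. (2016). Hawkes and INAR(∞) processes. arXiv:1509.02007.

Nagaev, A. V. (1969). Integral limit theorems taking large deviations into account when Cramér's condition does not hold. I. *Theory Probab. Appl.* 14.

Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? arXiv:1203.5471.

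Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B* 73.

Roy, A. and Karmakar, S. (2020a). Time-varying auto-regressive models for count time-series. arXiv:2009.07634.

Roy, A. and Karmakar, S. (2020b). Analyzing initial stage of COVID-19 transmission through Bayesian time-varying model. arXiv:2004.02281.

Sulem, D., Rivoirard, V. and Rousseau, J. (2024). Bayesian estimation of nonlinear Hawkes processes. *Bernoulli* 30.

Yang, Y. and Dunson, D. B. (2014). Minimax optimal Bayesian aggregation. Preprint.

Zhou, S., Ray, P., Pati, D. and Bhattacharya, A. (2020). Mass-shifting phenomenon of truncated multivariate normal priors. arXiv:2001.09391.
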